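\documentclass[a4paper,10pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\T{\mathbb{T}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\1{\mathbf{1}}
\def\va{\varepsilon}
\def\ls{\leqslant}
\def\gs{\geqslant}

\begin{document}

\title{\bf Szatzschneider's inequality with the conjectured constants for Steinhaus and symmetric unimodal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $a_1,\dots,a_n$ be non-negative, non-decreasing, right-continuous functions on $[0,1]$. We prove that
$\P(\sup_{t}\sum_j a_j(t)\xi_j\gs u)\ls 2\P(\sum_j a_j(1)\xi_j\gs u)$
whenever the $\xi_j$ are independent and each of them is the real part of a rotation invariant complex random variable. This covers real parts of Steinhaus variables and all symmetric unimodal laws, and the factor $2$ is optimal. W.~Szatzschneider conjectured this inequality for Bernoulli variables, under two further conditions on the coefficients which are not needed here. We deduce it from a reflection principle that does not require independent increments. For the same variables the inequality holds in every normed space, still with no change of level, with the factor $250$. For Bernoulli variables our method gives the factor $2$ once the level on the left is raised by $4\max_j a_j(1)$.
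\end{abstract}

\section{Introduction}

Throughout the paper $a_1,\dots,a_n:[0,1]\to\R_+$ are non-decreasing, right-continuous functions and $\xi_1,\dots,\xi_n$ are independent real random variables. We write $a(t)=(a_j(t))_{j\ls n}$, $b=a(1)$, $\xi=(\xi_j)_{j\ls n}$, and we multiply vectors coordinatewise. Put
$$
X_t=\sum_{j=1}^n a_j(t)\xi_j,\qquad X=\sup_{t\in[0,1]}X_t,\qquad Y=X_1 .
$$
We are interested in the inequality
\begin{equation}\label{main}
\P(X\gs u)\ls 2\P(Y\gs u).
\end{equation}
If the $\xi_j$ are symmetric and each $a_j$ jumps once, from $0$ to $b_j$, this is L\'evy's inequality. In general the same variable $\xi_j$ enters both the past and the future of the process. The increments are then dependent, and reflecting the path after it reaches $u$ changes its law.

W.~Szatzschneider \cite{Sza} conjectured (\ref{main}) with $u=1$ for Bernoulli variables, assuming that $a_1(t)\gs\dots\gs a_n(t)$ for all $t$ and that $\sum_j b_j\gs 1+2b_1$. He verified the cases $n=3,4$. Bednorz and Martynek \cite{BM} dropped both conditions and showed, by concentration and chaining, that $\P(X\gs 8u)\ls 53\P(Y\gs u)$. Maximal inequalities for more general families of multipliers in Banach spaces were obtained by Bednorz and Lata\l{}a \cite{BL} and by Bednorz \cite{Bed}. They also allow a constant factor in the level. This is a serious loss, because for Gaussian-like tails it replaces a probability by a power of it.

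One case in which (\ref{main}) holds exactly follows from a standard argument.

\begin{prop}\label{gauss}
If the $\xi_j$ are standard Gaussian, then (\ref{main}) holds for $u>0$.
\end{prop}
\begin{proof}
For $s\ls t$ we have $\E X_sX_t\gs\|a(s)\|_2^2$, with equality if $s=t$. By Slepian's lemma \cite{Sle}, $X$ is stochastically smaller than the maximum of a Brownian motion on $[0,\|b\|_2^2]$. That maximum has the law of $|Y|$.
\end{proof}

There is a natural scale of distributions between the Bernoulli and the Gaussian case. Let $\cS_d$ be the class of laws of the first coordinate of a rotation invariant random vector in $\R^d$, where $\cS_1$ is understood as the class of all symmetric laws. Then $\cS_1\supset\cS_2\supset\cdots$. By Schoenberg's theorem \cite{Sch}, $\bigcap_d\cS_d$ consists of the Gaussian scale mixtures, to which Proposition \ref{gauss} extends by conditioning. The class $\cS_2$ consists of the laws of
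$$
R\cos\Phi,\qquad R\gs0,\quad \Phi\ \mbox{uniform on }[-\pi,\pi]\mbox{ and independent of }R.
$$
For $R=1$ this is the real part of the Steinhaus variable $e^{i\Phi}$, the complex counterpart of a random sign. Every symmetric unimodal law belongs to $\cS_3\subset\cS_2$. Indeed, by Khinchin's theorem it is a scale mixture of the uniform law on $[-1,1]$, and by Archimedes' theorem the latter is the law of a coordinate of a uniform point on the sphere $S^2$.

Our main result is that (\ref{main}) holds in the whole of $\cS_2$, together with the reflection principle behind it. No moment assumptions are made, and the $\xi_j$ need not have the same law.

\begin{theo}\label{t1}
Suppose that the law of each $\xi_j$ belongs to $\cS_2$. Then for all $u\in\R$ and $r>0$
\begin{equation}\label{refl}
\P(X\gs u,\ Y\ls u-r)\ls\P(Y\gs u+r).
\end{equation}
Consequently, for all $u\in\R$,
$$
\P\Big(\sup_{t\in[0,1]}\sum_{j=1}^n a_j(t)\xi_j\gs u\Big)\ls 2\,\P\Big(\sum_{j=1}^n a_j(1)\xi_j\gs u\Big).
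$$
\end{theo}

\begin{rema}\label{sharp}
The factor $2$ cannot be lowered for any non-degenerate common law of the $\xi_j$. If $a_j=\1_{[j/n,1]}$, then $X$ is the maximum of a symmetric random walk. Hence $\P(X\gs1)\to1$ as $n\to\infty$, while $\P(Y\gs1)\ls1/2$.

Nor can $\cS_2$ be replaced by $\cS_1$, even with a larger factor. Let the $\xi_j$ be Bernoulli, $n\gs2$, and let $a_j(t)=1-3^{-j}\1_{[0,j/n)}(t)$ and $u=n-2+3^{-n}/2$. If $\xi_k$ is the only negative sign, then $X_{(k-1)/n}=n-2+3^{-k}-\sum_{k<j\ls n}3^{-j}>u$. Hence $\P(X\gs u)\gs(n+1)2^{-n}$, while $\P(Y\gs u)=2^{-n}$. These coefficients do not satisfy Szatzschneider's two conditions, and we make no claim about the conjecture in its original Bernoulli form.
\end{rema}

Let us compare Theorem \ref{t1} with what martingale methods give. For integrable centered $\xi_j$ the increments of $(X_t)$ are centered and associated, so the Doob type inequality of Newman and Wright \cite{NW} applies. If $Y$ is log-concave, Kemperman's lemma (see \cite[Chapter 25]{SW}) turns it into a tail bound with the factor $e$. This route needs the log-concavity, which can fail for Steinhaus sums, and it gives neither (\ref{refl}) nor the stochastic domination of $X$ by $|Y|$ expressed by (\ref{main}).

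The factor $2$ persists when the sum is replaced by any convex function that is non-decreasing in each coordinate (Theorem \ref{t4}). For arbitrary convex sets, and so for arbitrary norms, we can still keep the level, at the price of a larger factor.

\begin{theo}\label{t2}
Let $Z=(Z_1,\dots,Z_n)$ have independent, rotation invariant complex coordinates. Then for every closed convex set $K\subset\C^n$
$$
\P\big(a(t)Z\notin K\ \mbox{for some }t\in[0,1]\big)\ls 250\,\P\big(a(1)Z\notin K\big).
$$
In particular, if the laws of the $\xi_j$ belong to $\cS_2$, then for any vectors $v_1,\dots,v_n$ in a normed space and any $u\gs0$
$$
\P\Big(\sup_{t\in[0,1]}\Big\|\sum_{j=1}^n a_j(t)\xi_jv_j\Big\|>u\Big)\ls 250\,\P\Big(\Big\|\sum_{j=1}^n a_j(1)\xi_jv_j\Big\|>u\Big).
$$
\end{theo}

The idea of the proof of Theorem \ref{t1} is as follows. We cannot make $Y$ conditionally symmetric about $X_t$. Instead we construct, for each $t$, a different copy of $Y$ with this property. As $t$ grows, the copy becomes more strongly correlated with every increasing event, in particular with the event that the level has already been reached. Section 2 shows that this monotonicity can replace the independence of increments. Section 3 constructs the copies by rotating a circle. Theorem \ref{t2} is proved in Section 4.

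We close this section with a reduction that will be used throughout. By right-continuity, for a continuous function $f$ the event $\{\sup_tf(a(t)\xi)>u\}$ is an increasing union of events $\{\max_{k\ls m}f(a(t_k)\xi)>u\}$, where
$$
0\ls t_1<\dots<t_m=1.
$$
So a bound for $\P(\max_kf(a(t_k)\xi)\gs u)$ which holds for all $u$ and all such sequences, and is left-continuous in $u$, also holds for $\P(\sup_tf(a(t)\xi)\gs u)$. Given $(t_k)$, we put $\rho_{jk}=a_j(t_k)/b_j$, with $\rho_{jk}=1$ if $b_j=0$. Then
\begin{equation}\label{rho}
a_j(t_k)=\rho_{jk}b_j,\qquad 0\ls\rho_{j1}\ls\dots\ls\rho_{jm}=1.
\end{equation}

\section{Concordance}

A function on $\R^n$ is called \emph{increasing} if it is non-decreasing in each coordinate. A set is increasing if its indicator is. Thus the increasing subsets of $\R$ are $\emptyset$, $\R$ and the open or closed right half-lines. All sets and functions below are Borel.

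\begin{defi}
Random vectors $\eta^1,\dots,\eta^m$ in $\R^n$ \emph{approach} $\xi$ if
\begin{enumerate}
\item[(i)] $\eta^m=\xi$;
\item[(ii)] the rows $(\eta_j^1,\dots,\eta_j^m)$, $j=1,\dots,n$, are independent;
\item[(iii)] for each $j$ and all increasing sets $I,J\subset\R$, the probability $\P(\xi_j\in I,\ \eta_j^k\in J)$ is non-decreasing in $k$.
\end{enumerate}
\end{defi}

For fixed marginals, (iii) is monotonicity in the classical concordance order, see Tchen \cite{Tch}. Its tensorization in the first step below is a familiar argument, cf.\ Lehmann \cite{Leh}. No martingale or Markov property of the sequence $(\eta^k)$ is assumed.

\begin{theo}\label{t3}
Let $\eta^1,\dots,\eta^m$ approach $\xi$. Let $A_1,\dots,A_m\subset\R^n$ be increasing sets and let $g:\R^n\to\R$ be a bounded increasing function. Suppose that for each $k$
\begin{equation}\label{hyp}
\E\big(g(\eta^k)\mid\xi\big)\gs0\quad\mbox{a.s. on }\{\xi\in A_k\}.
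\end{equation}
Then $\E\, g(\xi)\1_{A_1\cup\dots\cup A_m}(\xi)\gs0$.
\end{theo}

\begin{proof}
We first show that for increasing sets $A,B\subset\R^n$ and $k\gs2$
\begin{equation}\label{tens}
\P(\xi\in A,\ \eta^{k-1}\in B)\ls\P(\xi\in A,\ \eta^{k}\in B).
\end{equation}
Change $\eta^{k-1}$ into $\eta^k$ one coordinate at a time. When the $j$-th coordinate is changed, condition on all the other rows. By (i) this also fixes $\xi_l$ for $l\neq j$, and by (ii) it does not affect the law of the $j$-th row. The sections of $A$ and $B$ in the $j$-th direction are increasing subsets of $\R$, so by (iii) the conditional probability does not decrease. This proves (\ref{tens}).

With $c=\inf g$ we have $g=c+\int_c^\infty\1_{\{g>s\}}\,ds$, and the sets $\{g>s\}$ are increasing. Hence (\ref{tens}) gives, for every increasing $A$,
\begin{equation}\label{tens2}
\E\, g(\eta^{k-1})\1_A(\xi)\ls\E\, g(\eta^k)\1_A(\xi).
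\end{equation}
Now let $E_k=A_1\cup\dots\cup A_k$, which is an increasing set, and let $q_k=\E\, g(\eta^k)\1_{E_k}(\xi)$. By (\ref{hyp}), $q_1\gs0$. For $k\gs2$,
$$
q_k=\E\, g(\eta^k)\1_{E_{k-1}}(\xi)+\E\, g(\eta^k)\1_{A_k\setminus E_{k-1}}(\xi).
$$
The first term is at least $q_{k-1}$ by (\ref{tens2}), and the second is non-negative by (\ref{hyp}). Therefore $q_m\gs0$. Since $\eta^m=\xi$, this is the assertion.
\end{proof}

\begin{coro}\label{c1}
Let $\eta^1,\dots,\eta^m$ approach $\xi$ and let $A_1,\dots,A_m,B$ be increasing sets. If $\P(\eta^k\in B\mid\xi)\gs1/2$ a.s. on $\{\xi\in A_k\}$ for each $k$, then
$\P(\xi\in A_1\cup\dots\cup A_m)\ls2\P(\xi\in B)$.
\end{coro}
\begin{proof}
Take $g=\1_B-1/2$ in Theorem \ref{t3}.
\end{proof}

The simplest way to approach $\xi$ is to resample fewer and fewer coordinates. This already gives the conjectured factor for Bernoulli variables, with an additive error in the level.

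\begin{coro}\label{c2}
Suppose that $\E\xi_j=0$ and $|\xi_j|\ls1$ for all $j$, and let $\Delta=\max_jb_j$. Then for all $u\in\R$
$$
\P(X\gs u+4\Delta)\ls2\P(Y\gs u).
$$
\end{coro}
\begin{proof}
Fix $(t_k)$. Let $\xi'$ be a copy of $\xi$ and let $V_1,\dots,V_n$ be uniform on $(0,1)$, with $\xi,\xi',V_1,\dots,V_n$ independent. Put $\eta_j^k=\xi_j$ if $V_j\ls\rho_{jk}$, and $\eta_j^k=\xi_j'$ otherwise. For increasing $I,J\subset\R$ write $p=\P(\xi_j\in I)$ and $q=\P(\xi_j\in J)$. Then
$$
\P(\xi_j\in I,\ \eta_j^k\in J)=pq+\rho_{jk}\big(\min(p,q)-pq\big),
$$
so by (\ref{rho}) the vectors $\eta^k$ approach $\xi$.

Given $\xi$, the variable $W=\sum_jb_j\eta_j^k-X_{t_k}$ is a sum of independent centered terms $b_j(\eta_j^k-\rho_{jk}\xi_j)$, each bounded by $2\Delta$ in absolute value. Let $\sigma^2$ be its conditional variance. We claim that $\P(W<-4\Delta\mid\xi)\ls1/2$. If $\sigma\ls4\Delta$, this follows from Cantelli's inequality. Otherwise put $s=4\Delta/\sigma<1$ and let $G$ be standard Gaussian. The Berry--Esseen inequality for independent summands holds with the constant $0.56$ \cite{She}, and here the sum of the third absolute moments is at most $2\Delta\sigma^2$. Thus
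$$
\P(W<-4\Delta\mid\xi)\ls\P(G>s)+0.28\,s\ls\tfrac12-0.34\,s+0.28\,s\ls\tfrac12,
$$
where we used the convexity of $s\mapsto\P(G>s)$ on $[0,1]$ and $\P(G>1)<0.16$.

It remains to apply Corollary \ref{c1} with $A_k=\{x:\langle a(t_k),x\rangle\gs u+4\Delta\}$ and $B=\{x:\langle b,x\rangle\gs u\}$.
\end{proof}

\begin{rema}
For Bernoulli variables and $0<u\ls\Delta$ we have $\P(Y\gs u)\gs1/4$. So Corollary \ref{c2} gives $\P(X\gs5u)\ls4\P(Y\gs u)$ for all $u>0$, and in particular it contains the inequality from \cite{BM}.
\end{rema}

\section{Rotation}

The error $4\Delta$ appears because the remainder $W$ is centered but not symmetric. In the class $\cS_2$ we can make it symmetric. We use the rotation $\xi\cos\alpha+\xi'\sin\alpha$, familiar from Gaussian interpolation and the Maurey--Pisier argument \cite{Pis}, but now with dependent $\xi$ and $\xi'$. Lifting uniform variables to a sphere is also a known device, used for moment inequalities by K\"onig and Kwapie\'n \cite{KK}.

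The monotonicity that we need says that two arcs of a circle overlap more when their midpoints are closer.

\begin{lema}\label{arcs}
Let $\Phi$ be uniform on $[-\pi,\pi]$, let $R\gs0$ be independent of $\Phi$, and let $I,J\subset\R$ be increasing sets. Then
$$
\alpha\longmapsto\P\big(R\cos\Phi\in I,\ R\cos(\Phi-\alpha)\in J\big)
$$
is non-increasing on $[0,\pi]$.
\end{lema}
\begin{proof}
By conditioning we may assume that $R$ is constant. Up to its endpoints, the set $\{\phi\in[-\pi,\pi]:R\cos\phi\in J\}$ is an interval $[-q,q]$ with $q\in[0,\pi]$. So the probability in question equals
$$
\frac1{2\pi}\int_{\alpha-q}^{\alpha+q}\1_I(R\cos\phi)\,d\phi .
$$
This is a Lipschitz function of $\alpha$, and almost everywhere its derivative is
$$
\frac1{2\pi}\Big(\1_I\big(R\cos(\alpha+q)\big)-\1_I\big(R\cos(\alpha-q)\big)\Big).
$$
Since $\cos(\alpha-q)-\cos(\alpha+q)=2\sin\alpha\sin q\gs0$ and $I$ is increasing, the derivative is non-positive.
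\end{proof}

\begin{lema}\label{rot}
Suppose that the laws of the $\xi_j$ belong to $\cS_2$, and fix $(t_k)$. On a suitable probability space there are vectors $\eta^1,\dots,\eta^m$ which approach $\xi$ and satisfy
\begin{equation}\label{dec}
b\,\eta^k=a(t_k)\xi+W^k,
\end{equation}
where $(\xi,W^k)$ and $(\xi,-W^k)$ have the same law for each $k$.
\end{lema}
\begin{proof}
Write $\xi_j=R_j\cos\Phi_j$, with all the $R_j$ and $\Phi_j$ independent. Let $\alpha_{jk}=\arccos\rho_{jk}$. By (\ref{rho}), $\pi/2\gs\alpha_{j1}\gs\dots\gs\alpha_{jm}=0$. Define
$$
\eta_j^k=R_j\cos(\Phi_j-\alpha_{jk})=\rho_{jk}\xi_j+R_j\sin\Phi_j\sin\alpha_{jk}.
$$
Conditions (i) and (ii) are clear, and (iii) is Lemma \ref{arcs}. Formula (\ref{dec}) holds with $W_j^k=b_jR_j\sin\Phi_j\sin\alpha_{jk}$. Changing the signs of all the $\Phi_j$ preserves their joint law, leaves $\xi$ unchanged and turns $W^k$ into $-W^k$.
\end{proof}

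\begin{theo}\label{t4}
Suppose that the laws of the $\xi_j$ belong to $\cS_2$, and let $f:\R^n\to\R$ be convex and increasing. Then for all $u\in\R$
$$
\P\Big(\sup_{t\in[0,1]}f\big(a(t)\xi\big)\gs u\Big)\ls2\,\P\big(f(a(1)\xi)\gs u\big).
$$
\end{theo}
\begin{proof}
Fix $(t_k)$ and take $\eta^k$, $W^k$ from Lemma \ref{rot}. The sets $A_k=\{x:f(a(t_k)x)\gs u\}$ and $B=\{x:f(bx)\gs u\}$ are increasing, because the coefficients are non-negative. If $\xi\in A_k$, then by convexity at least one of the two numbers $f(a(t_k)\xi\pm W^k)$ is at least $u$. They have the same conditional law given $\xi$, so $\P(\eta^k\in B\mid\xi)\gs1/2$ on $\{\xi\in A_k\}$. Now apply Corollary \ref{c1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Fix $(t_k)$ and take $\eta^k$, $W^k$ from Lemma \ref{rot}. The function $h(y)=\1_{\{y\gs r\}}-\1_{\{y\ls-r\}}$ is odd and non-decreasing. Put
$$
g(x)=h(\langle b,x\rangle-u),\qquad A_k=\{x:\langle a(t_k),x\rangle\gs u\}.
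$$
On $\{\xi\in A_k\}$ we have by (\ref{dec})
$$
\E\big(g(\eta^k)\mid\xi\big)=\E\Big(h\Big(X_{t_k}-u+\sum_jW_j^k\Big)\Bigm|\xi\Big)\gs\E\Big(h\Big(\sum_jW_j^k\Big)\Bigm|\xi\Big)=0 .
$$
Theorem \ref{t3} therefore gives
$$
\P\big(\max_kX_{t_k}\gs u,\ Y\ls u-r\big)\ls\P(Y\gs u+r).
$$
Apply this with $u-\delta$ and $r-\delta$ in place of $u$ and $r$, where $0<\delta<r$, and refine the sequence $(t_k)$. We get
$$
\P(X>u-\delta,\ Y\ls u-r)\ls\P(Y\gs u+r-2\delta),
$$
and (\ref{refl}) follows as $\delta\downarrow0$. Letting $r\downarrow0$ in (\ref{refl}) yields $\P(X\gs u,\ Y<u)\ls\P(Y>u)$. Hence
$\P(X\gs u)\ls\P(Y\gs u)+\P(Y>u)\ls2\P(Y\gs u)$.
\end{proof}

By symmetry, Theorem \ref{t1} also gives $\P(\sup_t|X_t|\gs u)\ls2\P(|Y|\gs u)$ for $u>0$, and $\|X_+\|_p\ls\|Y\|_p$ for all $p>0$.

Theorem \ref{t4} applies to $f(x)=\sup_{s\in T}\langle s,x\rangle$ for any non-empty bounded $T\subset\R_+^n$, so it can be iterated. In \cite{BM} it is asked when the supremum over an index set is controlled, in the sense of tails, by the point of maximal variance. In the class $\cS_2$ we obtain the following family of such sets.

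\begin{coro}\label{c3}
Suppose that the laws of the $\xi_j$ belong to $\cS_2$. Let $a^1,\dots,a^d:[0,1]\to\R_+^n$ have non-decreasing, right-continuous coordinates. Let $T$ be the convex hull of all products $a^1(s_1)\cdots a^d(s_d)$ with $s_1,\dots,s_d\in[0,1]$, and let $t^0=a^1(1)\cdots a^d(1)$. Then for all $u\in\R$
$$
\P\Big(\sup_{t\in T}\langle t,\xi\rangle\gs u\Big)\ls2^d\,\P\big(\langle t^0,\xi\rangle\gs u\big).
$$
\end{coro}
\begin{proof}
Passing to the convex hull does not change the supremum. Apply Theorem \ref{t4} to $a^1$ and $f(x)=\sup_{s_2,\dots,s_d}\langle a^2(s_2)\cdots a^d(s_d),x\rangle$. Then use induction on $d$ for the variables $a_j^1(1)\xi_j$, whose laws again belong to $\cS_2$.
\end{proof}

The constants do not depend on $n$, so sums can be replaced by stochastic integrals. The next corollary applies, for example, to the fractional kernels $(t-s)_+^\gamma$ with $\gamma>0$.

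\begin{coro}\label{c4}
Let $L$ be a L\'evy process whose increments have laws in $\cS_2$, for instance symmetric unimodal laws. Let $\kappa:[0,1]^2\to\R_+$ be bounded, Borel and non-decreasing in the first variable, and put $I_t=\int_0^1\kappa(t,s)\,dL_s$. Then for every countable $D\subset[0,1]$ and all $u\in\R$
$$
\P\Big(\sup_{t\in D}I_t\gs u\Big)\ls2\P(I_1\gs u).
$$
\end{coro}
\begin{proof}
Fix $(t_k)$, and let $I^N_t$ be the integral of $\kappa_N=\lfloor N\kappa\rfloor/N$. The functions $\kappa_N(t_k,\cdot)$ are non-decreasing in $k$ and constant on the cells of a finite Borel partition $C_1,\dots,C_n$ of $[0,1]$. The variables $\int\1_{C_j}\,dL$ are independent and distributed as $L_{|C_j|}$, so Theorem \ref{t1} applies to $(I^N_{t_k})_k$. Since $\kappa_N\to\kappa$ uniformly, $I_t^N\to I_t$ in probability. Hence $\P(\max_kI_{t_k}>v)\ls2\P(I_1\gs v)$ for all $v$. Now exhaust $D$ by finite sets and let $v\uparrow u$.
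\end{proof}

\begin{rema}
If a function $a_j$ takes only the values $0$ and $b_j$, then in Theorems \ref{t1} and \ref{t4} the variable $\xi_j$ may have any symmetric law. For this coordinate take $\eta_j^k$ as in the proof of Corollary \ref{c2}, and in the proof of Lemma \ref{rot} change the sign of $\xi'_j$ instead of $\Phi_j$. In this form Theorem \ref{t1} contains the classical L\'evy inequality for real variables.
\end{rema}

\section{Smoothing}

The event that $a(t)Z$ leaves a general convex set is not increasing, so Theorem \ref{t3} is no longer available. We replace the rotation by a fixed angle with a Brownian rotation. This produces a martingale, through Rota's dilation argument \cite{Rot}. The symmetry of the remainder is lost, but the following lemma provides a substitute which is uniform in the size of the rotation.

\begin{lema}\label{pz}
Let $G_1,\dots,G_n$ be independent centered Gaussian variables with arbitrary variances, and let $\omega=(e^{iG_j})_{j\ls n}$. Then for every $\R$-linear map $\ell:\C^n\to\R$
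$$
\P\big(\ell(\omega)\gs\E\ell(\omega)\big)\gs\frac1{38}.
$$
\end{lema}
\begin{proof}
Let $G$ be centered Gaussian and let $r=e^{-\E G^2}$, so that $\E\cos kG=r^{k^2/2}$. Put $C=\cos G-\sqrt r$ and $S=\sin G$. Then $\E C^2=\frac12(1-r)^2$ and $\E S^2=\frac12(1-r^2)$. Expanding in multiple angles gives
\begin{align*}
8\,\E C^4&=3-20r^2+24r^3-8r^5+r^8=(1-r)^4(3+12r+10r^2+4r^3+r^4),\\
8\,\E C^2S^2&=1-4r^3+4r^5-r^8=(1-r)^2(1-r^2)\big((1+r+r^2)^2+r^2\big),\\
8\,\E S^4&=3-4r^2+r^8=(1-r^2)^2(3+2r^2+r^4).
\end{align*}
Since $r\ls1$, the last factors are at most $30$, $10$ and $6$. Thus
$$
\E C^4\ls15(\E C^2)^2,\qquad\E C^2S^2\ls5\,\E C^2\,\E S^2,\qquad\E S^4\ls3(\E S^2)^2 .
$$
Mixed moments with an odd power of $S$ vanish. It follows that $\E(xC+yS)^4\ls15\big(\E(xC+yS)^2\big)^2$ for all real $x,y$.

The variable $W=\ell(\omega)-\E\ell(\omega)$ is a sum of independent centered terms $W_j$ of this form, so
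$$
\E W^4=\sum_j\E W_j^4+3\sum_{j\neq l}\E W_j^2\,\E W_l^2\ls15(\E W^2)^2 .
$$
We finish with the usual Paley--Zygmund argument. If $W=0$ a.s., there is nothing to prove. Otherwise H\"older's inequality, used twice, gives
$$
\frac{\|W\|_2^3}{\|W\|_4^2}\ls\E|W|=2\,\E W_+\ls2\|W\|_4\,\P(W>0)^{3/4}.
$$
Therefore $\P(W>0)\gs2^{-4/3}/15>1/38$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
The complement of $K$ is open, so it suffices to consider finitely many times $(t_k)$. For the same reason we may assume that all $\rho_{jk}$ are positive: replace $a(t)$ by $(1-\va)a(t)+\va b$, let $\va\downarrow0$ and use Fatou's lemma.

Write $Z=R\zeta$, where $R=(|Z_j|)_{j\ls n}$ and $\zeta$ is uniform on the torus $\T^n\subset\C^n$ and independent of $R$. Condition on $R$. Let $K'=\{z\in\C^n:bRz\in K\}$, a closed convex set which we may assume to be non-empty, and let $\rho_k=(\rho_{jk})_{j\ls n}$. We must show that
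$$
\P(E)\ls250\,p,\qquad\mbox{where}\quad E=\{\rho_k\zeta\notin K'\mbox{ for some }k\},\quad p=\P(\zeta\notin K').
$$

Let $\beta_1,\dots,\beta_n$ be independent standard Brownian motions, independent of $\zeta$. Put $s_{jk}=-\log\rho_{jk}$, which is non-increasing in $k$, and define
$$
\omega^k=\big(e^{i\beta_j(s_{jk})}\big)_{j\ls n},\qquad\zeta^k=\zeta\,\overline{\omega^k},\qquad\cF_k=\sigma(\zeta^1,\dots,\zeta^k).
$$
Then $M_k=\P(\zeta\notin K'\mid\cF_k)$ is a martingale with values in $[0,1]$ and mean $p$. Let $M^*=\max_kM_k$. By Doob's inequality, for $0<\lambda<1$,
\begin{equation}\label{doob}
\E(M^*-\lambda)_+=\int_\lambda^1\P(M^*>s)\,ds\ls p\log\frac1\lambda .
\end{equation}

Next we compute $\E(M_k\mid\zeta)$. The vector $\zeta^k$ is uniform on $\T^n$ and independent of the Brownian motions. For $l<k$, the vector $\zeta^l$ is a function of $\zeta^k$ and of the increments $\beta_j(s_{jl})-\beta_j(s_{jk})$. Hence $\omega^k$ is independent of $\cF_k$. Since $\zeta=\zeta^k\omega^k$, we get $M_k=\psi_k(\zeta^k)$, where $\psi_k(z)=\P(z\omega^k\notin K')$. If $\tilde\omega^k$ is an independent copy of $\omega^k$, it follows that
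\begin{equation}\label{rota}
\E(M_k\mid\zeta=z)=\P(z\omega\notin K'),\qquad\mbox{where}\quad\omega=\overline{\omega^k}\,\tilde\omega^k .
\end{equation}
The coordinates of $\omega$ are $e^{iG_j}$, with independent centered Gaussian $G_j$ of variance $2s_{jk}$. In particular $\E\,z\omega=\rho_kz$.

If $\rho_kz\notin K'$, there is an $\R$-linear functional $\ell$ with $\ell(\rho_kz)>\sup_{K'}\ell$. By Lemma \ref{pz}, applied to $w\mapsto\ell(zw)$, the right-hand side of (\ref{rota}) is then at least $1/38$. Thus $\E(M^*\mid\zeta)\gs1/38$ a.s. on $E$. Together with (\ref{doob}) this gives
$$
\Big(\frac1{38}-\lambda\Big)\P(E)\ls\E(M^*-\lambda)\1_E\ls p\log\frac1\lambda .
$$
For $\lambda=1/250$ we have $\log(1/\lambda)<5.53$ and $1/38-\lambda>0.0223$, so $\P(E)\ls250\,p$.

For the second assertion write $\xi_j=\mathrm{Re}\,Z_j$ and take $K=\{z:\|\sum_j(\mathrm{Re}\,z_j)v_j\|\ls u\}$.
\end{proof}

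\begin{rema}
Theorem \ref{t2} also covers Steinhaus sums $\sum_ja_j(t)e^{i\Phi_j}v_j$ in complex normed spaces. We have not tried to optimize the factor $250$. We do not know whether it can be replaced by $2$, as it can for the convex sets arising in Theorem \ref{t4}.
\end{rema}

\end{document}
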